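# Finite-time pinning consensus via a single impulsive controller: the least number of impulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many impulses a single impulsive controller needs to bring a network of $n$ agents exactly to a prescribed value from every initial state. The controller sees only the present state of the pinned agent, and its strengths are fixed in advance. We consider undirected, or more generally reversible, networks that are controllable from the pinned node, which is a necessary condition. We prove that the answer is $n(n+1)/2$ for every choice of the impulse times. For the same networks with sparse impulses, we find $n$ critical strengths, and show that at least $m$ impulses must have strength close to the $m$th one. If the permitted interval of strengths misses the $m$th critical strength and has the earlier ones in its interior, the best convergence rate tends to the mean of the $m$ smallest Laplacian eigenvalues as the impulses become sparse. On directed graphs satisfying a spectral nondegeneracy condition, the least number is again $n(n+1)/2$ for almost every choice of the times. Two examples are worked out.

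**Keywords:** consensus, impulsive pinning control, finite-time convergence, memoryless output feedback, total positivity.

## I. Introduction

In a consensus problem, a group of agents tries to agree on a common value by exchanging information with neighbors [1]. The standard continuous-time algorithm is $\dot x=-Lx$, where $L$ is the graph Laplacian. Its limit depends on the initial state. To impose a prescribed limit $s$, one adds feedback at a few nodes, and Chen, Liu and Lu [2] showed that one node can be enough.

Liu, Lu and Chen [3] showed that this one controller may even act only at isolated times. Their model is

$$
\begin{cases}
\dot x(t)=-Lx(t), & t\ne t_k,\\
x_1(t_k^+)=x_1(t_k^-)+b_k[s-x_1(t_k^-)],\\
x_i(t_k^+)=x_i(t_k^-), & i=2,\dots,n.
\end{cases}\tag{1}
$$

Let $\xi$ be the left null vector of $L$ whose entries sum to $1$. They obtained asymptotic consensus on $s$ when node $1$ is a root, the strengths satisfy $0<\eta_1\le b_k\le\eta_2<1/\xi_1$, and the impulses are sparse enough. This controller has to act forever. It is natural to ask whether the same controller can finish the job, and how many impulses that takes.

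Finite-time convergence has been obtained with other controllers. For example, nonlinear pinning feedback is used in [4], impulsive coupling of infinite strength in [5], and delayed outputs in [6].

The closest work concerns deadbeat control, or nullification, of a discrete-time system by memoryless time-varying output feedback. Sampling (1) at the impulse times gives a system of this kind. Morse, Anderson and Wolovich [7] gave bounds on the period of a deadbeat law. Artstein and Weiss [8] characterized the controllable and observable time-invariant systems that can be nullified, and estimated the number of steps their algorithm takes. For time-varying systems, which cover unequal impulse intervals, Weiss [9] proved that $2(n^4+n^3+n^2)$ steps suffice under controllability, observability and a nondegeneracy condition. We know of no earlier result that gives the least number of steps for general $n$.

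In this paper, we determine that number for (1). On a reversible graph controllable from node $1$, it equals $n(n+1)/2$ whatever the weights and the impulse times are. The main difficulty is the word "whatever". Counting parameters suggests that well-chosen times could save about half of the impulses, and on directed graphs timing really can save impulses. We rule this out on reversible graphs by a rigidity property that comes from total positivity. We also show that, on these graphs, the constant $1/\xi_1$ of [3] is the threshold strength for finite-time pinning with sparse impulses.

Section II collects definitions and known facts. Section III proves the main theorem. Section IV treats sparse impulses, and Section V treats general directed graphs. Examples follow in Section VI, and conclusions in Section VII.

## II. Mathematical preliminaries

Throughout, $n\ge2$, and $L$ is a real $n\times n$ matrix with nonpositive off-diagonal entries and zero row sums. Subtracting $s$ from all states, we take $s=0$. Let $e_1$ be the first unit vector, and put

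$$J(b)=I-be_1e_1^\top,\qquad P=J(1).$$

The minor of a matrix $M$ with row set $\alpha$ and column set $\beta$ is written $M[\alpha,\beta]$.

A *schedule* is a sequence $t_1<\dots<t_N$, with intervals $\Delta t_k=t_{k+1}-t_k$. Then $x(t_N^+)=\Phi\,x(t_1^-)$, where

$$\Phi=J(b_N)e^{-\Delta t_{N-1}L}J(b_{N-1})\cdots e^{-\Delta t_1L}J(b_1).\tag{2}$$

**Definition 1.** Real strengths $b_1,\dots,b_N$ *pin the network exactly* if $\Phi=0$. An impulse is a *reset* if $b_k=1$, and an *overshoot* if $1<b_k<\infty$.

The strengths may depend on $L$ and on the schedule, but not on the initial state.

**Definition 2.** The graph is *reversible* if it is strongly connected and $\Xi L$ is symmetric, where $\Xi=\operatorname{diag}(\xi_1,\dots,\xi_n)$. The network satisfies *condition (C)* if both $(L,e_1)$ and $(L^\top,e_1)$ are controllable.

Every connected undirected graph is reversible. For reversible graphs, the two halves of (C) are equivalent.

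**Remark 1.** Condition (C) is necessary for exact pinning. If it fails, the Hautus test gives a left or right eigenvector of $L$ with first entry $0$. Every $J(b)$ fixes this vector, so $\Phi\ne0$.

When $L$ has simple eigenvalues $\lambda_1,\dots,\lambda_n$, let $w_i$ be the $(1,1)$ entry of the spectral projector of $\lambda_i$. Put

$$W_m=w_1+\dots+w_m,\qquad \Lambda_m=\lambda_1+\dots+\lambda_m .$$

Note that $W_n=1$.

**Lemma 1.** Suppose the graph is reversible and (C) holds.

1. A change of coordinates commuting with every $J(b)$ turns $-L$ into a symmetric tridiagonal matrix $A$ with positive off-diagonal entries $a_1,\dots,a_{n-1}$.
2. The eigenvalues of $L$ can be numbered so that $0=\lambda_1<\dots<\lambda_n$. Moreover, all $w_i>0$, and $w_1=\xi_1$.

*Proof.* The matrix $S=\Xi^{1/2}L\Xi^{-1/2}$ is symmetric and has the cyclic vector $e_1$. Orthonormalizing $e_1,-Se_1,\dots,(-S)^{n-1}e_1$ (the Lanczos process) gives an orthogonal $Q$ with $Qe_1=e_1$ such that $A=-Q^\top SQ$ has the required form. Both $Q$ and $\Xi^{1/2}$ commute with $J(b)$.

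Since $e_1$ is cyclic, the eigenvalues of $S$ are simple and its unit eigenvectors have nonzero first entries. The squares of these entries are the $w_i$. The projector of $L$ for the eigenvalue $0$ is $\mathbf 1\xi^\top$, so $w_1=\xi_1$. ∎

We use two published results.

**Lemma 2** (Schwarz [10]). Let $B(t)$ be continuous and tridiagonal on $[t',t'']$, where $t'<t''$, with positive subdiagonal and superdiagonal entries. Then every minor of the transition matrix of $\dot x=B(t)x$ from $t'$ to $t''$ is positive.

**Lemma 3** (Gabriel [11]; see also [12]). Let $U_0,\dots,U_N$ be finite-dimensional real vector spaces. For each $k$, let a linear map between $U_{k-1}$ and $U_k$ be given, in either direction. Then the spaces have bases in which every map is a $0$–$1$ matrix with at most one $1$ in each row and each column.

## III. Finite-time pinning consensus on reversible graphs

Our main result is the following.

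**Theorem 1.** Suppose the graph is reversible and (C) holds.

1. On any schedule, strengths that pin the network exactly include at least $n$ resets and at least $n(n-1)/2$ overshoots.
2. On every schedule of length $n(n+1)/2$, there are strengths $b_k\ge1$ that pin the network exactly.

**Remark 2.** A controller that knew the whole state could finish with $n$ jumps at node $1$, because the matrix $[e^{\lambda_it_k}]_{i,k=1}^n$ is nonsingular. Thus the restriction to the local law (1) costs exactly $n(n-1)/2$ further impulses.

In the rest of this section we use the coordinates of Lemma 1, so that $\dot x=Ax$ between impulses. Superscripts $\pm$ denote one-sided limits at an impulse time. The proof rests on two lemmas. The first is the rigidity property.

**Lemma 4.** Let $X(t)$ be a real $n\times n$ matrix function that satisfies $\dot X=AX-XA$ for $t\ne t_k$ and vanishes outside $[t_1,t_N]$. Suppose that at each $t_k$ one of the following holds:

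(a) $X^+=J(b)X^-J(b)^{-1}$ for some $b<1$;

(b) $X^\pm=\begin{bmatrix}0&r^\pm\\ c^\pm&Y\end{bmatrix}$, with a common $(n-1)\times(n-1)$ block $Y$ and with $c^+r^+=c^-r^-$.

Then $X\equiv0$.

*Proof.* For $\sigma\in\mathbb R$, let $\tau_m(\sigma,t)$ be the leading principal minor of order $m$ of $I+\sigma X(t)$. It is a polynomial in $\sigma$, and it is continuous across each $t_k$. In case (a), this is because $J(b)$ is diagonal. In case (b), it is because $\tau_1=1$ and the Schur complement $I+\sigma Y-\sigma^2c^\pm r^\pm$ is the same on both sides. Between impulses $X$ evolves by similarity, so $\tau_n\equiv1$. Define

$$\Sigma=\{\sigma\in\mathbb R:\ \tau_m(\sigma,t)>0\text{ for all }m,t\}.$$

This set contains $0$, and it is open because $[t_1,t_N]$ is compact. We shall prove that it is closed.

*Step 1: a second tridiagonal system.* Let $\sigma\in\Sigma$. Factor

$$I+\sigma X(t)=G(t)R(t),$$

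where $G$ is lower triangular with unit diagonal and $R$ is upper triangular. Here $R_{mm}=\tau_m/\tau_{m-1}>0$, with $\tau_0=1$. Both factors are smooth up to the endpoints of each interval between impulses. Differentiating the factorization gives

$$B:=G^{-1}AG-G^{-1}\dot G=RAR^{-1}+\dot RR^{-1}.$$

By the first expression, $B_{ij}=0$ for $j>i+1$, and $B_{m,m+1}=a_m$. By the second, $B_{ij}=0$ for $i>j+1$, and $B_{m+1,m}=a_mR_{m+1,m+1}/R_{mm}$. Hence Lemma 2 applies to $B$.

Fix $t_0<t_1$ and $t_{N+1}>t_N$, and put $E_k=e^{(t_{k+1}-t_k)A}$ for $0\le k\le N$. The transition matrix of $B$ over $(t_k,t_{k+1})$ is

$$H_k=G(t_{k+1}^-)^{-1}E_k\,G(t_k^+)=R(t_{k+1}^-)\,E_k\,R(t_k^+)^{-1}.\tag{3}$$

All minors of $E_k$ and of $H_k$ are positive.

Let $1\le m<n$, $\alpha=\{1,\dots,m\}$ and $\omega=\{n-m+1,\dots,n\}$. Since $G$ and $R$ are triangular, the two expressions in (3) give, respectively,

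$$H_k[\alpha,\omega]=E_k[\alpha,\omega],\qquad
H_k[\omega,\alpha]=\frac{E_k[\omega,\alpha]}{\tau_m(\sigma,t_k)\,\tau_{n-m}(\sigma,t_{k+1})}.\tag{4}$$

*Step 2: a product that is polynomial in $\sigma$.* Put $D_k=J(b)$ in case (a) and $D_k=I$ in case (b). These are positive diagonal matrices. Let

$$C_k=G(t_k^+)D_kG(t_k^-)^{-1}.$$

In case (a), uniqueness of the factorization gives $G^+=J(b)G^-J(b)^{-1}$, so $C_k=J(b)$. In case (b), equality of the Schur complements gives

$$G^\pm=\begin{bmatrix}1&0\\ \sigma c^\pm&G'\end{bmatrix}\ \text{with a common }G',\qquad
C_k=\begin{bmatrix}1&0\\ \sigma(c^+-c^-)&I\end{bmatrix}.$$

Since $G=I$ at $t_0$ and $t_{N+1}$,

$$\Theta(\sigma):=H_ND_NH_{N-1}\cdots H_1D_1H_0=E_NC_NE_{N-1}\cdots E_1C_1E_0 .$$

The right-hand side is a polynomial in $\sigma$.

*Step 3: $\Sigma$ is closed.* Fix $m<n$ and a time in $[t_1,t_N]$. We may assume that this time is some $t_p$, by inserting an impulse of type (a) with $b=0$. For $0\le k\le N+1$, let $\alpha_k=\alpha$ if $k-p$ is even, and $\alpha_k=\omega$ otherwise. All terms in the Cauchy–Binet expansion are nonnegative, so

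$$\Theta[\alpha_{N+1},\alpha_0]\ \ge\ \prod_{k=0}^NH_k[\alpha_{k+1},\alpha_k]\ \prod_{k=1}^ND_k[\alpha_k,\alpha_k].$$

By (4), there is a constant $c_0>0$, independent of $\sigma\in\Sigma$, such that

$$\Theta(\sigma)[\alpha_{N+1},\alpha_0]\prod_{\substack{0\le k\le N\\ k-p\text{ even}}}\tau_m(\sigma,t_k)\,\tau_{n-m}(\sigma,t_{k+1})\ \ge\ c_0 .$$

The left-hand side is a polynomial in $\sigma$ with the factor $\tau_m(\sigma,t_p)$. Hence this factor cannot vanish on the closure of $\Sigma$, and it stays positive there. So $\Sigma$ is closed, and $\Sigma=\mathbb R$.

*Step 4: conclusion.* Since $\Sigma=\mathbb R$, no leading principal block of $X(t)$ has a nonzero real eigenvalue. In particular, $X_{11}\equiv0$. Suppose the leading block of order $m<n$ vanishes identically. For $i,j\le m$,

$$0=\dot X_{ij}=a_m(\delta_{im}X_{m+1,j}-\delta_{jm}X_{i,m+1}).$$

Thus $X_{m+1,j}=X_{j,m+1}=0$ for $j<m$, and $X_{m+1,m}=X_{m,m+1}$. The leading block of order $m+1$ is therefore symmetric. It has no nonzero real eigenvalue, so it is zero. By induction, $X\equiv0$. ∎

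In the second lemma we also admit *infinite impulses*, written $b_k=\infty$. At such an impulse a solution must satisfy $x^-=Px^+$. That is, $x_1^-=0$, the value $x_1^+$ is free, and the other coordinates are continuous. Infinite impulses are only a device of the proof, and they do not count as overshoots.

**Lemma 5.** Let $b_1,\dots,b_N\in\mathbb R\cup\{\infty\}$ and $d\le n$. Suppose the solutions that vanish for $t>t_N$ form a space of dimension at least $d$. Then there are at least $d(d-1)/2$ overshoots.

*Proof.* *Step 1: adapted bases.* The impulse times divide $\mathbb R$ into $N+1$ intervals. Let $U_0,\dots,U_N$ be the solution spaces of $\dot x=Ax$ on these intervals. A finite impulse gives a map $U_{k-1}\to U_k$, and an infinite one gives a map $U_k\to U_{k-1}$. The rank is $n-1$ for resets and infinite impulses, and $n$ otherwise.

Apply Lemma 3, and renumber the bases successively so that all the matrices are diagonal. We obtain on each interval a basis of solutions $v_1(t),\dots,v_n(t)$, with dual row vectors $\phi_1(t),\dots,\phi_n(t)$. An invertible impulse has the identity matrix in these bases. A reset or an infinite impulse has the identity matrix with one diagonal entry, say the $i$th, replaced by $0$. We then say that it *cuts* $i$.

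For a solution $x$, the coefficient $\phi_ix$ is constant on each stretch of time delimited by the cuts of $i$. It is zero just after a reset that cuts $i$, and just before an infinite impulse that cuts $i$. There are no other constraints. If $x$ vanishes for $t>t_N$, the coefficient is therefore free exactly on the stretches that end with a reset and do not begin with one.

List the cuts of $i$ in time order, and let $d_i$ be the number of maximal runs of resets in this list. We have shown that

$$d_1+\dots+d_n\ge d.\tag{5}$$

*Step 2: a supply of matrix functions.* Fix $i<j$, and list together the cuts of $i$ and of $j$ in time order. Mark them as follows:

- a reset cutting $j$, or an infinite impulse cutting $i$, gets the sign $+$;
- a reset cutting $i$, or an infinite impulse cutting $j$, gets the sign $-$.

For each two neighbors in the list with signs $(+,-)$, define $X=v_i\phi_j$ between their times and $X=0$ elsewhere. For signs $(-,+)$, use $v_j\phi_i$ instead.

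Let $\nu$ be the number of functions obtained from all pairs $i<j$. They are linearly independent: in the moving basis, two of them occupy either different matrix entries or disjoint time intervals.

Each function satisfies $\dot X=AX-XA$ and $X^2=0$. It also satisfies

$$X^+J(b_k)=J(b_k)X^-\quad(b_k\ne\infty),\qquad X^-P=PX^+\quad(b_k=\infty).\tag{6}$$

Indeed, in the moving basis, (6) requires the $(i,j)$ entry to vanish just before a cut marked $+$ and just after a cut marked $-$, and to be continuous at all other impulses. For the $(j,i)$ entry the signs are exchanged. Our functions meet these requirements.

At a reset, (6) says that $r^+=0$, $c^-=0$ and $Y^+=Y^-$, in the block notation of Lemma 4. Then $X_{11}^\pm$ is an eigenvalue of the nilpotent matrix $X^\pm$, so it is zero. At an infinite impulse the same holds with the two sides exchanged. These conditions are linear and imply (b). Hence every linear combination of our functions satisfies (b) at resets and infinite impulses.

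By (6), every such combination satisfies (a) when $b_k<1$. At an overshoot, (6) gives

$$Y^+=Y^-,\qquad c^+r^+=c^-r^-,\qquad X_{11}^+=X_{11}^-,$$

so (b) follows from the single linear condition $X_{11}^-=0$. If there were fewer than $\nu$ overshoots, some nonzero combination would satisfy all the hypotheses of Lemma 4, which is impossible. So there are at least $\nu$ overshoots.

*Step 3: counting.* Two runs of resets of $j$ are separated by an infinite impulse cutting $j$. Thus the sign list of the pair $i<j$ has at least $d_j$ runs of $+$. Likewise it has at least $d_i$ runs of $-$. It therefore has at least $d_i+d_j-1$ sign changes.

Let $p$ be the number of indices with $d_i\ge1$. Summing over the pairs that contain such an index, we get

$$\nu\ge\binom p2+(n-1)\sum_{i:\,d_i\ge1}(d_i-1).$$

If $p\ge d$, then $\nu\ge\binom d2$. If $p<d$, then by (5) and $d\le n$,

$$\nu\ge\binom p2+(n-1)(d-p)\ge\binom p2+p+(p+1)+\dots+(d-1)=\binom d2 .$$

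∎

Both parts of the theorem now follow from Lemma 5.

*Proof of Theorem 1.* Suppose $\Phi=0$. The only singular factors in (2) are the resets, and each has rank $n-1$. So there are at least $n$ resets. Lemma 5 with $d=n$ gives at least $n(n-1)/2$ overshoots. This proves part 1.

For part 2, put $N_j=j(j+1)/2$. We show by induction on $j\le n$ that the first $N_j$ impulses can be chosen as $j$ resets and $j(j-1)/2$ overshoots whose transition matrix has rank $n-j$. For $j=1$, take $b_1=1$.

Suppose the first $N_{j-1}$ strengths are chosen. The possible states just after $t_{N_{j-1}}$ form a space $V$ of dimension $n-j+1$. Consider a trajectory that starts at $v\in V$ and makes jumps $h_ke_1$ at the next $j$ times. It vanishes after $t_{N_j}$ if and only if

$$v+\sum_{k=N_{j-1}+1}^{N_j}h_k\,e^{-(t_k-t_{N_{j-1}})A}e_1=0.\tag{7}$$

These are $n$ homogeneous equations in $n+1$ unknowns, so there is a nontrivial solution. Set $b_{N_j}=1$. For $N_{j-1}<k<N_j$, set

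$$b_k=-h_k/x_1(t_k^-),\tag{8}$$

with $b_k=\infty$ whenever the denominator is zero.

Because $v\in V$, the trajectory extends backward to a solution of the controlled system. It is not identically zero after $t_{N_{j-1}}$. It is thus independent of the $(j-1)$-dimensional space of solutions that already vanish there.

Lemma 5 with $d=j$ now gives at least $j(j-1)/2$ overshoots among the first $N_j$ impulses. But $j$ of these impulses are resets, so all the others are overshoots. In particular, every strength in (8) is finite and greater than $1$. The transition matrix has a kernel of dimension at least $j$ and contains only $j$ resets, so its rank is $n-j$. Taking $j=n$ finishes the proof. ∎

**Remark 3.** The proof is an algorithm: an optimal controller is found by solving the $n-1$ linear systems (7) and applying (8). For the present class of systems, it replaces the bound $2(n^4+n^3+n^2)$ of [9] by the exact value.

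**Remark 4.** The factorization in Lemma 4 is of the kind used to solve the Toda lattice [13]. The special role of the corner minors (4) is familiar from the theory of totally positive matrices [14].

## IV. Pinning consensus with sparse impulses

We now turn to the regime of [3], in which all intervals are long. In Theorems 2 and 3, the graph is reversible and (C) holds. By Lemma 1, the numbers $\beta_m=1/W_m$ satisfy

$$1/\xi_1=\beta_1>\beta_2>\dots>\beta_n=1 .$$

We call them the *critical strengths*.

**Theorem 2.** Let $0<\epsilon\le\frac12\min_iw_i$ and $\mu=\min_m(\lambda_{m+1}-\lambda_m)$. Suppose that $\Delta t_k\ge\mu^{-1}\ln(10/\epsilon^2)$ for each $k$, and that the strengths pin the network exactly. Then, for each $m=1,\dots,n$, at least $m$ of the strengths satisfy

$$|1/b_k-1/\beta_m|<\epsilon .$$

If $N=n(n+1)/2$, exactly $m$ of them do.

Next we describe what remains possible when a critical strength is forbidden. Fix $0<\eta_1\le\eta_2$. For an infinite schedule, let $\Phi(t)$ be the transition matrix from $t_1^-$ to $t$. Define

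$$\rho(T)=\sup\ \liminf_{t\to\infty}\Big(-\frac1t\ln\|\Phi(t)\|\Big),$$

where the supremum is over all schedules with $\Delta t_k\ge T$ and all strengths $b_k\in[\eta_1,\eta_2]$.

**Theorem 3.** Suppose that $\beta_1,\dots,\beta_{m-1}\in(\eta_1,\eta_2)$ and $\beta_m\notin[\eta_1,\eta_2]$ for some $1\le m\le n$. Then

$$\rho(T)=\frac{\lambda_1+\dots+\lambda_m}{m}+O(1/T)\qquad(T\to\infty).$$

Both theorems use an invariant-cone estimate, which we state in the generality needed in Section V. Let $L$ have simple eigenvalues, with all $w_i\ne0$. In a suitably scaled eigenbasis, $L$ is diagonal and $J(b)=I-buu^\top$, where $u_i^2=w_i$. We use this basis and the Euclidean norm. Put $\kappa=\|u\|^2=\sum_i|w_i|\ge1$. In the reversible case $\kappa=1$.

**Lemma 6.** Let $1\le m\le n$, $\alpha=\{1,\dots,m\}$ and $0<\epsilon\le1$. Allow complex strengths and intervals in (2), and suppose that

$$\big|e^{-(\lambda_j-\lambda_i)\Delta t_k}\big|\le\frac{\epsilon^2}{10\kappa^2}\quad\text{for all }k\text{ and all }i\le m<j.\tag{9}$$

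Call $b$ *$m$-critical* if $b\ne0$ and $|1/b-W_m|<\epsilon$.

1. If no $b_k$ is $m$-critical, then
$$|\Phi[\alpha,\alpha]|\ge\big|e^{-\Lambda_m(t_N-t_1)}\big|\prod_{k=1}^N\frac{|1-b_kW_m|}{2}>0 .$$
2. If $\Phi=0$, at least $m$ of the $b_k$ are $m$-critical.

*Proof.* Write $u=(p,q)$ with $p\in\mathbb C^m$. We follow the image of the span of the first $m$ basis vectors. We claim that just before each impulse it has the form $\{(a,Za):a\in\mathbb C^m\}$ with $\|Z\|\le\delta:=\epsilon/(2\kappa)$. Initially $Z=0$.

Put $\ell=p^\top+q^\top Z$. An impulse of strength $b$ multiplies $a$ by $I-bp\ell$, whose determinant is

$$1-b\ell p=1-bW_m-b\,q^\top Zp .$$

Here $|q^\top Zp|\le\epsilon/2$. If $b$ is not $m$-critical, then $1-bW_m\ne0$ and

$$|1-b\ell p|\ge\tfrac12|1-bW_m|\ge\tfrac12\epsilon|b|.\tag{10}$$

After the impulse, the subspace has the same form with

$$Z^+=Z+\frac{b}{1-b\ell p}(Zp-q)\ell,\qquad
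\|Z^+\|\le\delta+\frac2\epsilon(1+\delta)^2\kappa\le\frac{5\kappa}\epsilon .$$

By (9), the next interval brings the norm back to at most $\delta$. This proves the claim. Multiplying the determinants of the successive maps of $a$ and using (10) gives part 1.

For part 2, replace each $m$-critical strength by $0$. Each replacement changes the product by a matrix of rank at most one. By part 1, the final product has rank at least $m$. So at least $m$ replacements were made. ∎

*Proof of Theorem 2.* Condition (9) holds for every $m$, so part 2 of Lemma 6 applies. The intervals $(W_m-\epsilon,W_m+\epsilon)$ are disjoint and $1+\dots+n=n(n+1)/2$, which gives the last assertion. ∎

*Proof of Theorem 3.* Choose $\epsilon\le1$ so small that no $b\in[\eta_1,\eta_2]$ is $m$-critical. For large $T$, (9) holds. Take $t_1=0$, so that at most $1+t/T$ impulses occur up to time $t$. With $c=\min\{1,\epsilon\eta_1/2\}$, Lemma 6 gives

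$$\|\Phi(t)\|^m\ge|\Phi(t)[\alpha,\alpha]|\ge c^{\,1+t/T}e^{-\Lambda_mt}.$$

Hence $\rho(T)\le\Lambda_m/m+O(1/T)$.

For $m=1$, the reverse inequality holds because $\Lambda_1=0$, the free flow has norm $1$, and the matrices $J(b_k)$ are bounded.

For $m\ge2$, put $d=m-1$. Take all intervals equal to $T$, and repeat $d$ strengths $b_1,\dots,b_d$ periodically. The transition matrix over one period is

$$M=e^{-TL}J(b_d)\cdots e^{-TL}J(b_1).$$

Let $\chi_j$ be the $j$th elementary symmetric function of its eigenvalues, that is, the trace of its $j$th compound matrix. As $T\to\infty$, the $j$th compound of $e^{-TL}$, multiplied by $e^{T\Lambda_j}$, tends to the projector on the coordinate $\{1,\dots,j\}$. The corresponding principal minor of $J(b)$ is $1-bW_j$. Therefore

$$e^{dT\Lambda_j}\chi_j\ \longrightarrow\ \prod_{l=1}^d(1-b_lW_j),\tag{11}$$

coefficient by coefficient as polynomials in $b_1,\dots,b_d$.

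The limits for $j=1,\dots,d$ vanish at $(\beta_1,\dots,\beta_d)$. Their Jacobian matrix there is diagonal, with nonzero entries $-W_j\prod_{l\ne j}(1-W_j/W_l)$. By the implicit function theorem, for all large $T$ there are real strengths in $(\eta_1,\eta_2)$ with $\chi_1=\dots=\chi_d=0$.

By (11), $|\chi_j|\le Ce^{-dT\Lambda_j}$ for $j\ge m$, with $C$ independent of $T$. Since $\Lambda_j/j$ increases with $j$, every eigenvalue $z$ of $M$ satisfies

$$|z|\le2\max_j|\chi_j|^{1/j}\le C'e^{-dT\Lambda_m/m}.$$

The period is $dT$, so $\rho(T)\ge\Lambda_m/m-(\ln C')/(dT)$. ∎

**Remark 5.** Periodic memoryless gains were used for pole assignment in [15]. The averaging of exponents in Theorem 3 resembles the behavior of matrix products that have no dominated splitting [16].

**Remark 6.** With a constant continuous-time gain $g$ at node $1$, the rate is the least eigenvalue of $L+ge_1e_1^\top$. By interlacing, this is at most $\lambda_2$. The rates of Theorem 3 can be larger, as Example 1 shows.

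Theorems 1 and 2, with $\epsilon$ small, give the following meaning to the bound of [3].

**Corollary 1.** Suppose the graph is reversible and (C) holds. For each positive $\eta\ne1/\xi_1$ there is $T>0$ such that the following holds on every schedule with $\Delta t_k\ge T$.

1. If $\eta<1/\xi_1$, no finite number of impulses with strengths in $(0,\eta]$ pins the network exactly.
2. If $\eta>1/\xi_1$, then $n(n+1)/2$ impulses with suitable strengths in $[1,\eta]$ do.

## V. Finite-time pinning consensus on directed graphs

We now drop reversibility. Both parts of Theorem 1 can then fail on special schedules (see Example 2). Below, "almost every" refers to Lebesgue measure on the vector of intervals.

**Theorem 4.** Let the graph be any weighted directed graph.

1. If (C) holds, then on almost every schedule of length $n(n+1)/2$ some real strengths pin the network exactly.
2. Suppose $L$ has simple eigenvalues and no nonempty subfamily of $w_1,\dots,w_n$ sums to zero. If $N<n(n+1)/2$, then on almost every schedule of length $N$ no strengths pin the network exactly.

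*Proof.* *Part 1.* We first prove a claim. Let $2\le j\le n$, and let $V$ be a space of states at time $0$, of dimension $n-j+1$. Then, for almost all times $0<\theta_1<\dots<\theta_j$, suitable real strengths send some nonzero vector of $V$ to $0$.

Let $\Pi:\mathbb R^n\to\mathbb R^{j-1}$ be linear with kernel $V$. Put

$$f(\theta)=\Pi e^{\theta L}e_1,\qquad \psi(\theta)=e_1^\top e^{\theta L}e_1 .$$

By controllability, the vectors $e^{\theta L}e_1$ span $\mathbb R^n$, so the vectors $f(\theta)$ span $\mathbb R^{j-1}$. Hence each function

$$h_l=(-1)^l\det[f(\theta_i)]_{i\ne l},\qquad l=1,\dots,j,$$

is not identically zero. It does not depend on $\theta_l$. Since $\sum_lh_lf(\theta_l)=0$, the vector $v=-\sum_lh_le^{\theta_lL}e_1$ lies in $V$.

The trajectory from $v$ with jumps $h_le_1$ at the times $\theta_l$ ends at $0$. Just before $\theta_k$, its first coordinate is

$$y_k=-\sum_{l\ge k}h_l\,\psi(\theta_l-\theta_k).$$

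Regard $y_k$ as an analytic function on all of $\mathbb R^j$. We check that it is not identically zero.

For $k\ge2$, set $\theta_k=\theta_{k-1}$. Then $h_l=0$ for $l>k$, so $y_k=-h_k\not\equiv0$.

For $k=1$, use controllability of $(L^\top,e_1)$ to choose $\theta_1$ such that $e_1^\top e^{-\theta_1L}$ does not vanish on $V$. This row is independent of the rows of $\Pi$, so the vectors $F(\theta)=(f(\theta),\psi(\theta-\theta_1))$ span $\mathbb R^j$. Also $F(\theta_1)\ne0$, because $\psi(0)=1$. Thus $y_1=\pm\det[F(\theta_1),\dots,F(\theta_j)]$ is nonzero for suitable $\theta_2,\dots,\theta_j$.

So all $y_k$ are nonzero for almost all times. Then $v\ne0$, and the strengths $-h_k/y_k$ prove the claim.

Now let $\mathcal S_j$ be the set of schedules of length $N_j$ on which some strengths give a transition matrix of rank at most $n-j$. It is a projection of a closed set, so it is measurable. The set $\mathcal S_1$ contains every schedule of length one.

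Given a schedule in $\mathcal S_{j-1}$, choose such strengths and a space $V$ of dimension $n-j+1$ containing the image of the transition matrix. By the claim, almost every continuation of the schedule lies in $\mathcal S_j$. By Fubini's theorem and induction, $\mathcal S_n$ has full measure.

*Part 2.* The case $N=1$ is clear. For $N\ge2$, consider the tuples of complex matrices $(E_1,\dots,E_{N-1})$ for which

$$J(b_N)E_{N-1}\cdots E_1J(b_1)=0$$

has a complex solution $(b_1,\dots,b_N)$. By Chevalley's theorem, a projection of a complex algebraic set is constructible. So solvability depends only on which members of a certain finite list of polynomials vanish at the tuple.

Substitute $E_k=e^{-\Delta t_kL}$. The polynomials become entire functions of the intervals. Let $\mathcal Z\subset\mathbb C^{N-1}$ be the union of the zero sets of those that are not identically zero. Then $\mathcal Z$ has empty interior and meets $\mathbb R^{N-1}$ in a null set. Outside $\mathcal Z$, the equation is solvable either everywhere or nowhere.

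Choose $\zeta\in\mathbb C$ such that the numbers $\operatorname{Re}(\zeta\lambda_i)$ are distinct, and number the eigenvalues so that these numbers increase. By hypothesis, $W_1,\dots,W_n$ are distinct. Choose $\epsilon\le1$ so that the discs of radius $\epsilon$ around them are disjoint.

For large $T$, (9) holds for every $m$ in a neighborhood of $(T\zeta,\dots,T\zeta)$. In this neighborhood, Lemma 6 shows that a solution requires $N\ge1+\dots+n$. Hence the equation is unsolvable there, and so it is unsolvable everywhere outside $\mathcal Z$. ∎

The hypothesis of part 2 implies (C) by the Hautus test. This gives the following corollary.

**Corollary 2.** If $L$ has simple eigenvalues and no nonempty subfamily of the $w_i$ sums to zero, the least number of impulses for exact pinning is $n(n+1)/2$ on almost every schedule.

**Remark 7.** Condition (C) forces the graph to be strongly connected. Thus the other graphs with spanning trees, which are pinned asymptotically in [3], can never be pinned exactly.

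**Remark 8.** The possibility of nullification for almost all sampling rates goes back to [8]. We know [7] only from its abstract, and [8] from its abstract and the account in [9]. We therefore claim no priority for removing one dimension at a time, or for a generic upper bound such as part 1 of Theorem 4. Our contribution lies in the lower bounds, in the validity of Theorem 1 on every schedule, and in Section IV.

## VI. Numerical examples

The first example illustrates Theorems 1–3. The second shows why Theorem 4 has to exclude some schedules.

### A. Example 1

Consider the undirected path with three nodes and unit weights, pinned at an end. The eigenvalues are $0,1,3$, and $(w_1,w_2,w_3)=(1/3,1/2,1/6)$. With $\Delta t_k=\ln2$,

$$e^{-L\ln2}=\frac1{48}\begin{bmatrix}29&14&5\\14&20&14\\5&14&29\end{bmatrix}.$$

Equations (7) and (8) give

$$(b_1,\dots,b_6)=\Big(1,\ \frac{117}{53},\ 1,\ \frac{111682}{7203},\ \frac{235197}{170837},\ 1\Big)\approx(1,\ 2.208,\ 1,\ 15.505,\ 1.377,\ 1).$$

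After the third impulse, every state is a multiple of $(0,46,77)^\top$. After the fifth, it is a multiple of $(8,-7,2)^\top$. The flow carries this vector to $3e_1$, which the last reset removes. By Theorem 1, no choice of five times and five strengths achieves this.

The critical strengths are $3$, $6/5$ and $1$. For sparse impulses, Theorem 3 and Corollary 1 give the following.

| Permitted strengths | Best performance as $T\to\infty$ |
|---|---|
| $[1,\ 2.9]$ | rate tends to $0$ |
| $[2,\ 4]$ | rate tends to $1/2$ |
| $[1.1,\ 4]$ | rate tends to $4/3$ |
| $[1,\ 4]$ | exact pinning by six impulses |

### B. Example 2

Consider the directed ring with unit weights, which is also used in [3]. Its Laplacian is circulant with simple eigenvalues, and all $w_i=1/n$. So Corollary 2 applies. For $100$ nodes, the least number of impulses is $5050$ on almost every schedule.

Now let $n=3$. Then

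$$e_1^\top e^{tL}e_1=\tfrac13\big(1+2e^{3t/2}\cos(\sqrt3\,t/2)\big)$$

has a zero $t_*\in(0,2\pi/\sqrt3)$. Apply two resets separated by $t_*$. The vector $e^{t_*L}e_1$ lies in the image of the first reset and is removed by the second, so the rank falls to $1$. By the claim in the proof of Theorem 4, three more impulses finish the job. Thus five impulses suffice on a special schedule.

On the other hand, let all intervals equal $2\pi/\sqrt3$. The flow over one interval then multiplies $(0,1,-1)^\top$ by a nonzero scalar. The controller never sees this state, and no number of impulses pins the network exactly.

## VII. Conclusions

We have determined how many impulses a single memoryless controller needs to pin a consensus network exactly. On reversible graphs controllable from the pinned node, the number is $n(n+1)/2$ on every schedule. For sparse impulses on these graphs, $n$ critical strengths govern both exact pinning and the best exponential rate, and the largest of them is $1/\xi_1$. On directed graphs satisfying the condition of Corollary 2, the same number is optimal on almost every schedule. We do not know whether that condition can be weakened to (C), or how many impulses special schedules can save on a directed graph.
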